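# The ψ-MRC estimator under weak signals: limiting distributions and vanishing coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract** Niemiro and Rejchel (Stat Papers 50:887–893, 2009) proved asymptotic normality of the rank estimator that minimizes the pairwise hinge loss. We ask what it estimates when the features are related to the response weakly or not at all. We work in the linear transformation model, with a fixed number of features, a finite nonsingular covariance matrix and a square-integrable error density. We give a necessary and sufficient condition for a scalar rescaling of the estimator to have a nonzero limit in distribution under independence. The rate is never $\sqrt n$. Under the same condition we find the limit for coefficients tending to zero. For two or more i.i.d. features we list all possible limits: the estimator follows a coordinatewise power of the signal, with an exponent in $[0,\infty]$ set by the tails of the features. Finally, for a fixed and sufficiently weak signal, one binary feature correlated with the index makes all other estimated coefficients exactly zero in large samples, provided the other features have full conditional support.

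**Keywords** Ranking · Hinge loss · Transformation model · Convex conjugate · Regular variation · U-processes

## 1 Introduction

### 1.1 Linear ranking and the ψ-MRC estimator

A linear ranking rule gives the score $\theta^Tx$ to an object with features $x\in\mathbb R^d$ and orders objects by their scores. The vector $\theta$ is chosen from independent copies $(X_1,Y_1),\dots,(X_n,Y_n)$ of a pair $(X,Y)$, where only the order of the responses $Y_i$ is used. Write $D_{ij}=X_i-X_j$ and $D=D_{12}$.

The maximum rank correlation (MRC) estimator of Han (1987) maximizes Kendall's correlation between scores and responses. It is asymptotically normal under regularity conditions (Sherman 1993), but hard to compute. Following a proposal of Bobrowski (2007), Niemiro and Rejchel (2009) studied the *ψ-MRC estimator* $\theta_n$, a minimizer of

$$\Psi_n(\theta)=\frac1{n(n-1)}\sum_{i\ne j}\mathbb I(Y_i>Y_j)\,\psi(\theta^TD_{ij}),\qquad \psi(x)=(1-x)_+ .\tag{1}$$

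They showed that $\sqrt n(\theta_n-\theta_0)$ is asymptotically normal if the features have finite variances and $\Psi=\mathbb E\Psi_n$ has a positive definite Hessian at its unique minimizer $\theta_0$. Koo et al. (2008) obtained a parallel result for the linear support vector machine (SVM).

These theorems do not say what $\theta_0$ is. Consider the linear transformation model

$$Y=h(b^TX+\varepsilon),\tag{2}$$

where $h$ is strictly increasing and $\varepsilon$ is independent of $X$. The best linear rule has the direction of $b$. If $X$ is elliptically distributed, the argument of Li and Duan (1989) shows that $\theta_0$ is proportional to $b$. In general, convex surrogates can fail, both in classification (Long and Servedio 2010) and in ranking (Duchi et al. 2013). The pairwise hinge loss in particular can produce ties (Gao and Zhou 2015; Uematsu and Lee 2017). Those negative results concern unrestricted rules or specially constructed distributions. They do not identify the limit of the linear estimator for a given law of the features.

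### 1.2 The problem of weak signals

We determine this limit when $b$ is zero or small. The case $b=0$ is the null hypothesis of no association, and the theorem on asymptotic normality never covers it. Indeed, $\psi(x)=1-x+(x-1)_+$, so in the absence of ties

$$\Psi_n(\theta)=\tfrac12-\theta^T\gamma_n+\Pi_n(\theta),\tag{3}$$

where

$$\gamma_n=\frac1{n(n-1)}\sum_{i\ne j}\mathbb I(Y_i>Y_j)D_{ij},\qquad 
\Pi_n(\theta)=\frac1{n(n-1)}\sum_{i\ne j}\mathbb I(Y_i>Y_j)(\theta^TD_{ij}-1)_+ .$$

For $b=0$ we get $\Psi=\frac12+\Pi$, with

$$\Pi(\theta)=\tfrac12\,\mathbb E(\theta^TD-1)_+ .$$

If $\mathbb E|X|^2<\infty$, then $\Pi(\theta)\le\mathbb E(\theta^TD)^2\,\mathbb I(\theta^TD>1)=o(|\theta|^2)$. Thus zero is a minimizer and the quadratic term vanishes there.

By (3), the estimator maximizes a linear rank statistic minus a penalty. When the statistic is small, only extreme pairs contribute to the penalty, and so the tails of the features decide the result. The table shows what we prove for $d\ge2$ i.i.d. features. The third column refers to $b=0$, and $Z$ is a centred spherical normal vector. The last column refers to $b=\delta_n\beta$ with $\delta_n\to0$ and $\sqrt n\,\delta_n\to\infty$, where the $|\beta_j|$ are distinct and nonzero.

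| Law of a feature | $a_n$ | Limit of $a_n\theta_n$ | Limiting direction of $\theta_n$ |
|---|---|---|---|
| Uniform on $[0,1]$ | $1$ | uniform on $\{\pm e_1,\dots,\pm e_d\}$ | the strongest feature alone |
| Standard normal | $\sqrt{2\log n}$ | uniform on the unit sphere | $\beta$ |
| Standard Laplace | $\frac12\log n$ | uniform on $\{-1,1\}^d$ | $(\operatorname{sign}\beta_j)_j$ |
| Student $t_\alpha$, $\alpha>2$ | $n^{1/(2\alpha-2)}$ | $(\operatorname{sign}Z_j\,\lvert Z_j\rvert^{1/(\alpha-1)})_j$ | $(\operatorname{sign}\beta_j\,\lvert\beta_j\rvert^{1/(\alpha-1)})_j$ |

In the regime of the last column Han's estimator finds the direction of $\beta$ in all four cases. The distortion is therefore caused by the hinge loss.

Splitting the hinge loss into a mean and a tail term is familiar for the SVM. It underlies the initial segment of the regularization path (Hastie et al. 2004) and is related to the value-at-risk interpretation of Takeda and Sugiyama (2008). Rifkin et al. (1999) described the samples for which the SVM solution is zero. We know of no earlier limit theory for (1) in the present regime.

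Throughout, $d$ is fixed and (2) holds. The law of $X$ is fixed and has a finite, positive definite covariance matrix $\Sigma$. The law of $\varepsilon$ is fixed and has a square-integrable density. Then the distribution function $G$ of $\varepsilon_1-\varepsilon_2$ has a continuous derivative, whose maximum is $\kappa=G'(0)>0$, and

$$\mathbb P(Y_1>Y_2\mid X_1,X_2)=G(b^TD),\qquad |G(x)-\tfrac12|\le\kappa|x|.\tag{4}$$

We do not assume uniqueness of minimizers. The symbol $\theta_n$ denotes any measurable minimizer of $\Psi_n$, and $\theta_0$ any minimizer of $\Psi$.

## 2 Limiting distributions and their types

We first treat arbitrary features and then specialize to i.i.d. ones. Limits of convex minimizers without a quadratic expansion were studied by Knight (1998) for $L_1$ regression. The classification below is in the spirit of the one Smirnov (1952) gave for sample quantiles. In our problem the limiting criterion may be infinite outside a convex set, so we work with convex conjugates.

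Let $b=b_n$ depend on $n$, and let $s_n>0$ be such that

$$s_n\to0,\qquad b_n/s_n\to\beta,\qquad 1/(s_n\sqrt n)\to\lambda\in[0,\infty).\tag{5}$$

The choice $s_n=n^{-1/2}$ covers independence and local alternatives. The case $\lambda=0$ covers signals that are weak but dominate the sampling error. Put

$$V=2\kappa\Sigma\beta+\lambda Z,\qquad Z\sim\mathcal N(0,\Sigma/3).$$

**Lemma 1** *Under (5) we have $V_n:=\gamma_n/s_n\to_dV$ and*

$$\eta_n:=\sup_{\theta\ne0}\frac{|\Pi_n(\theta)-\Pi(\theta)|}{\Pi(\theta)+s_n|\theta|}\to_P0 .$$

*If $\gamma_n,\Pi_n$ are replaced by their expectations, the same holds with $V=2\kappa\Sigma\beta$, and the last condition in (5) is not needed.*

*Proof* Let $\gamma_n^0$ be the statistic $\gamma_n$ computed with $\varepsilon_i$ in place of $Y_i$. It is a centred U-statistic with first projection $(2F(\varepsilon_1)-1)(X_1-\mathbb EX)$, where $F$ is the distribution function of $\varepsilon$. Hence $\sqrt n\,\gamma_n^0\to_dZ$ (Serfling 1980, Sect. 5.5).

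The kernel of $\gamma_n-\gamma_n^0$ has second moment $\mathbb E|G(b_n^TD)-\frac12|\,|D|^2\to0$, so this difference has variance $o(1/n)$. By (4) and dominated convergence its mean is

$$\mathbb E\gamma_n=\mathbb E\big(G(b_n^TD)-\tfrac12\big)D=2\kappa\Sigma b_n+o(|b_n|).\tag{6}$$

This proves the first claim.

For the second, write

$$U_nf=\frac1{n(n-1)}\sum_{i\ne j}\mathbb I(Y_i>Y_j)f(D_{ij}),\qquad Pf=\mathbb Ef(D).$$

Let $\mathcal F$ consist of the functions $f(x)=(u^Tx-r)_+$ with $|u|=1$ and $r>0$. Substituting $\theta=u/r$ gives

$$\eta_n=\sup_{f\in\mathcal F}\frac{|U_nf-\frac12Pf|}{\frac12Pf+s_n}.$$

Let $\mathcal F_c=\{f\in\mathcal F:Pf\le c\}$. Since $0\le f(x)\le|x|$, every $f\in\mathcal F_c$ satisfies

$$Pf^2\le\mathbb E|D|f(D)\le\omega(c):=\inf_{M>0}\big\{Mc+\mathbb E|D|^2\,\mathbb I(|D|>M)\big\},$$

and $\omega(c)\to0$ as $c\to0$. By (4),

$$|\mathbb EU_nf-\tfrac12Pf|\le\kappa|b_n|\,\mathbb E|D|f(D).\tag{7}$$

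Let $m=\lfloor n/2\rfloor$ and let $\sigma_i$ be independent random signs. Use Hoeffding's representation of a U-statistic as an average of i.i.d. means (Clémençon et al. 2008, Lemma A.1) and symmetrize. The contraction principle then removes the indicators $\mathbb I(Y_i>Y_j)$. For any $\mathcal F'\subset\mathcal F$ we obtain

$$\mathbb E\sup_{f\in\mathcal F'}|U_nf-\mathbb EU_nf|\le\frac2{\sqrt m}\,\mathbb E\sup_{f\in\mathcal F'}\Big|\frac1{\sqrt m}\sum_{i=1}^m\sigma_if(D_{i,m+i})\Big|.\tag{8}$$

The right side does not involve $b_n$. The class $\mathcal F$ is a VC-subgraph class with the square-integrable envelope $|x|$. Therefore the last expectation in (8) is bounded in $m$, and its upper limit tends to zero with $\sup_{\mathcal F'}Pf^2$ (van der Vaart and Wellner 1996, Lemma 2.3.11 and Theorems 2.5.2, 2.6.7, 2.14.1).

We have $|b_n|+n^{-1/2}=O(s_n)$. So (7) and (8) give

$$\lim_{c\to0}\limsup_{n\to\infty}\ s_n^{-1}\,\mathbb E\sup_{f\in\mathcal F_c}|U_nf-\tfrac12Pf|=0 .$$

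Outside $\mathcal F_c$ the denominator in $\eta_n$ is at least $c/2$, while the numerator is uniformly $O_P(s_n)$. Hence $\eta_n\to_P0$. The statement about expectations uses only (6) and (7). □

Let $\Pi^*(v)=\sup_\theta\{v^T\theta-\Pi(\theta)\}$. This function is even and convex, and it depends only on the law of $X$. It is finite near zero, because $\Pi(\theta)\ge c|\theta|-\frac12$ for some $c>0$. From $\Pi^*(v)\ge M|v|^2-\Pi(Mv)$, valid for every $M$, we get

$$\Pi^*(v)/|v|^2\to\infty\qquad\text{as }v\to0.\tag{9}$$

The following condition takes the place of a positive definite Hessian.

**(R)** *There are a positive function $a(s)$ and a finite function $\Lambda\not\equiv0$ such that for every $v\in\mathbb R^d$*

$$\frac{a(s)}s\,\Pi^*(sv)\to\Lambda(v)\qquad\text{as }s\downarrow0 .$$

**Theorem 1** *(a) Assume (R). Then $\Lambda$ is even, convex and homogeneous of degree $1+\xi$ for some $\xi\in[0,1]$. Moreover, $a(cs)/a(s)\to c^{-\xi}$ for $c>0$, and $s\,a(s)\to0$. If (5) holds and $\Lambda$ is almost surely differentiable at $V$, then*

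$$a(s_n)\,\theta_n\to_d\nabla\Lambda(V).$$

*Likewise, for $b=\delta\beta$ and $\delta\downarrow0$ we have $a(\delta)\theta_0\to\nabla\Lambda(2\kappa\Sigma\beta)$, if this gradient exists.*

*(b) Conversely, let $b=0$. If $a_n\theta_n\to_dT$ for some constants $a_n>0$ and $\mathbb P(T\ne0)>0$, then (R) holds with $a(n^{-1/2})=a_n$. In particular, $a_n=o(\sqrt n)$.*

Differentiability at $V$ is automatic when $\lambda>0$, since $V$ then has a density.

To describe the simplest case, put

$$B=\{\theta:\Pi(\theta)=0\}.$$

This compact convex set consists of those $\theta$ for which the essential range of $\theta^TX$ has length at most one.

**Corollary 1** *(a) If $B\ne\{0\}$, then (R) holds with $a\equiv1$ and $\Lambda(v)=\max_{\theta\in B}v^T\theta$. Under (5), $\theta_n$ thus converges in distribution to the maximizer of $V^T\theta$ over $B$, provided it is almost surely unique.*

*(b) Under (R), the limit $\nabla\Lambda(2\kappa\Sigma\beta)$ is a positive multiple of $\beta$ for almost every $\beta$ if and only if $\Lambda(v)$ is proportional to $(v^T\Sigma^{-1}v)^{(1+\xi)/2}$. For bounded $X$ this means that the convex hull of the support of $\Sigma^{-1/2}X$ has constant width.*

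*Proof of Theorem 1* We start with the properties of $\Lambda$. As a limit, it is even and convex, with $\Lambda(0)=0$. Choose $v_0$ with $\Lambda(v_0)>0$ and put $R(s)=\Pi^*(sv_0)$. For $c\ge1$,

$$R(cs)/R(s)\to\Lambda(cv_0)/\Lambda(v_0)\in(0,\infty).$$

So $R$ is regularly varying at zero with some index $1+\xi$ (Bingham et al. 1987, Theorem 1.4.1). Convexity gives $\xi\ge0$, and (9) gives $\xi\le1$. Since

$$a(s)\sim\Lambda(v_0)\,s/R(s),\tag{10}$$

the claims about $a$ follow, and then (R) gives $\Lambda(cv)=c^{1+\xi}\Lambda(v)$.

Next, for arbitrary constants $a_n>0$ define

$$L_n(t)=\frac{a_n}{s_n}\Pi(t/a_n),\qquad\hat L_n(t)=\frac{a_n}{s_n}\Pi_n(t/a_n).$$

Denote their conjugates by $\Lambda_n$ and $\hat\Lambda_n$. Thus $\Lambda_n(v)=(a_n/s_n)\Pi^*(s_nv)$. By (3), the vector $t_n=a_n\theta_n$ maximizes $V_n^Tt-\hat L_n(t)$. Therefore

$$\hat\Lambda_n(V_n)\le|V_n|\,|t_n|,\qquad u^Tt_n\le\hat\Lambda_n(V_n+u)-\hat\Lambda_n(V_n)\quad\text{for all }u.\tag{11}$$

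By the definition of $\eta_n$, we have $|\hat L_n(t)-L_n(t)|\le\eta_n(L_n(t)+|t|)$. Take conjugates, using Rockafellar (1970, Theorem 16.4) for the lower bound. When $\eta_n<1$, this gives

$$\min_{|w|\le\eta_n}(1+\eta_n)\Lambda_n\Big(\frac{v+w}{1+\eta_n}\Big)\le\hat\Lambda_n(v)\le\sup_{|w|\le\eta_n}(1-\eta_n)\Lambda_n\Big(\frac{v+w}{1-\eta_n}\Big).\tag{12}$$

Suppose that $\Lambda_n$ converges pointwise to a finite function $\Lambda$, possibly along a subsequence. The convergence is uniform on compact sets (Rockafellar 1970, Theorem 10.8). By (12) and Lemma 1, $\hat\Lambda_n\to\Lambda$ uniformly on compact sets in probability. Then (11) yields, for each fixed $u$,

$$u^Tt_n\le\Lambda(V_n+u)-\Lambda(V_n)+o_P(1).$$

Taking $u=\pm e_j$ shows that $t_n$ is tight. Taking all rational $u$ shows that each weak limit point $(V,T)$ of $(V_n,t_n)$ satisfies $T\in\partial\Lambda(V)$ almost surely. Hence $t_n\to_d\nabla\Lambda(V)$ whenever the gradient exists almost surely.

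With $a_n=a(s_n)$ this proves the claim about $\theta_n$. The same argument, with the last statement of Lemma 1, proves the claim about $\theta_0$.

For (b), take $s_n=n^{-1/2}$, so that $V=Z$. We first show that $\limsup\Lambda_n(v)<\infty$ for every $v$. Suppose instead that $\Lambda_n(v)\to\infty$ along a subsequence, and fix $M$. For large $n$ in this subsequence, the closed convex symmetric set $\{\Lambda_n\le M\}$ omits $v$. It therefore lies in a slab $\{x:|u_n^Tx|\le|v|\}$, where $u_n$ is a nonrandom unit vector.

By (11) and the lower bound in (12), the inequalities $|V_n||t_n|\le M$ and $\eta_n<1$ imply $|u_n^TV_n|\le2|v|+1$. Along the subsequence we get

$$\limsup\mathbb P(|V_n||t_n|\le M)\le\sup_{|u|=1}\mathbb P(|u^TZ|\le2|v|+1)<1 .$$

This bound does not depend on $M$, which contradicts the tightness of $t_n$.

Consequently, every subsequence of $\Lambda_n$ has a further subsequence converging to a finite convex function $\Lambda$ with $\Lambda(0)=0$ (Rockafellar 1970, Theorem 10.9). By the preceding argument, $\nabla\Lambda(Z)$ has the law of $T$. McCann (1995) proved that two gradients of convex functions which carry an absolutely continuous probability law to the same image agree almost surely. So all these limits $\Lambda$ coincide, and the whole sequence converges, uniformly on compact sets. Also $\Lambda\not\equiv0$, because $\mathbb P(T\neq0)>0$. Setting $a(s)=a_n$ for $(n+1)^{-1/2}<s\le n^{-1/2}$ gives (R). □

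*Proof of Corollary 1* (a) We have

$$\Pi^*(sv)/s=\sup_\theta\{v^T\theta-\Pi(\theta)/s\}\ge\max_{\theta\in B}v^T\theta .$$

For small $s$ the supremum is attained at points with $\Pi(\theta)\le s|v||\theta|$. Since $\Pi$ grows linearly, these points stay bounded, and their limit points lie in $B$. This gives the reverse inequality in the limit.

(b) The condition says that the gradient of $w\mapsto\Lambda(\Sigma^{1/2}w)$ is a positive multiple of $w$ almost everywhere. An even, locally Lipschitz function with this property is constant on spheres, and homogeneity determines its form. The converse is immediate. For bounded $X$, part (a) turns the condition into $B=\{\theta:\theta^T\Sigma\theta\le c\}$ for some $c>0$. Equivalently, the range of $u^T\Sigma^{-1/2}X$ has the same length for all unit vectors $u$. □

Every norm is a possible $\Lambda$, as Corollary 1(a) shows for uniform laws on symmetric convex bodies. For i.i.d. features only two families remain. Let $\zeta$ denote the first coordinate of $D$.

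**Theorem 2** *Let $d\ge2$ and let the coordinates of $X$ be i.i.d. If (R) holds, then up to a positive factor either*

$$\text{(I)}\quad\Lambda(v)=\frac1p\sum_j|v_j|^p,\ \ 1<p\le2,\qquad\text{or}\qquad\text{(II)}\quad\Lambda(v)=\|v\|_p,\ \ 1\le p\le\infty .$$

*(a) Condition (R) holds with (I) if and only if $\mathbb P(|\zeta|>x)$ is regularly varying with index $-\alpha$, where $\alpha=p/(p-1)$. One can define $a$ by $\mathbb E(|\zeta|-a(s))_+=4s/\alpha$.*

*(b) If $Q(x)=-\log\mathbb P(|\zeta|>x)$ is regularly varying with index $\rho>0$, then (R) holds with (II), $p=\max(\rho,1)$ and $Q(a(s))\sim\log(1/s)$.*

*(c) If $\zeta$ is bounded, then (R) holds with (II), $p=\infty$ and $a\equiv\operatorname{ess\,sup}\zeta$.*

All the listed types occur. For type (I), take features with regularly varying tails. For type (II), take bounded features or the density proportional to $\exp(-|x|^p)$. The latter gives $\rho=p$, by the computation leading to (15) below, applied to the difference of two features.

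The $\ell_p$ balls are known as limit shapes of samples from product measures (Fisher 1969; Davis et al. 1988), and the tail estimate used for (b) is the standard one from that theory.

Theorems 1 and 2 give the table in Sect. 1.2 and, more generally, the following.

**Corollary 2** *In the setting of Theorem 2 assume (R). Let $b_n=\delta_n\beta$ with $\beta\ne0$, $\delta_n\to0$ and $\sqrt n\,\delta_n\to\infty$. If $1<p<\infty$, the direction of $\theta_n$ converges in probability to that of*

$$\big(\operatorname{sign}\beta_j\,|\beta_j|^{p-1}\big)_{j\le d}.$$

*The same holds for $p=1$ if all $\beta_j\ne0$. If $p=\infty$ and $|\beta_j|$ is largest at a unique $j$, the limit is $\operatorname{sign}(\beta_j)e_j$.*

*Proof of Theorem 2* For a symmetric random variable $A$ put $\pi_A(r)=\mathbb E(|A|-r)_+$. The conjugate of the left side of (R) is

$$L_s(t)=\frac{\pi_{t^TD}(a(s))}{4s}.\tag{13}$$

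We use the following fact (Rockafellar and Wets 1998, Theorems 7.17 and 11.34). Let $\Lambda$ be finite and convex, and let the domain of $\Lambda^*$ have interior points. Then the convergence in (R) holds if and only if $L_s\to\Lambda^*$ at all points off the boundary of that domain.

We begin with the sufficient conditions. Part (c) follows from Corollary 1(a), since $B$ is an $\ell_1$ ball.

If the tail of $\zeta$ is regularly varying with index $-\alpha$, then

$$\mathbb P(|t^TD|>r)\sim\sum_j|t_j|^\alpha\,\mathbb P(|\zeta|>r)$$

(Feller 1971, Sect. VIII.8). Integrating over $r$ and using the stated $a(s)$, we get

$$L_s(t)\to\frac1\alpha\sum_j|t_j|^\alpha .\tag{14}$$

The conjugate of this limit is (I).

For (b), let $q$ be the exponent conjugate to $\max(\rho,1)$, and let $t\ne0$. The minimum of $\sum x_j^\rho$ subject to $x_j\ge0$ and $\sum|t_j|x_j\ge1$ equals $\|t\|_q^{-\rho}$. We claim that

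$$-\log\mathbb P(|t^TD|>r)\sim\|t\|_q^{-\rho}Q(r).\tag{15}$$

If $x$ is a minimizing point, symmetry and independence bound the probability from below by $2^{-d}\prod_{x_j>0}\mathbb P(|\zeta|>rx_j)$. For the upper bound let $\zeta_j$ be the coordinates of $D$ and fix an integer $k>d$. On the event $|t^TD|>r$ there are integers $m_j\ge0$ with sum $k-d$ such that $|t_j\zeta_j|>rm_j/k$ whenever $m_j>0$. There are finitely many choices of $(m_j)$, and each has probability at most

$$\exp\big\{-(1+o(1))(1-d/k)^\rho\|t\|_q^{-\rho}Q(r)\big\}.$$

Letting $k\to\infty$ proves (15).

Relation (15) remains true with $\pi_{t^TD}(r)$ in place of the probability. Indeed, for $A=t^TD$ and $0<c<1$,

$$\mathbb P(|A|>r+1)\le\pi_A(r)\le\mathbb P(|A|>r)^{1-c}\int_0^\infty\mathbb P(|A|>x)^c\,dx,$$

and the integral is finite. Hence $\log L_s(t)/\log(1/s)\to1-\|t\|_q^{-\rho}$. So $L_s(t)$ tends to $0$ if $\|t\|_q<1$ and to $\infty$ if $\|t\|_q>1$. This proves (b).

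Now assume (R). By (10), $a$ is determined asymptotically up to a constant factor, and we may take it continuous. The function $\Lambda$ is invariant under permutations and sign changes of coordinates. Being convex, homogeneous and nonzero, it is positive outside the origin.

*Case $\xi>0$.* Here $a(s)\to\infty$, and $\Lambda^*$ is finite, positive outside the origin and homogeneous of degree $\alpha=1+1/\xi\ge2$. By (13), for $x>0$,

$$\frac{x\,\pi_\zeta(a(s)/x)}{\pi_\zeta(a(s))}=\frac{L_s(xe_1)}{L_s(e_1)}\to x^\alpha .$$

Thus $\pi_\zeta$ is regularly varying with index $1-\alpha$. By the monotone density theorem (Bingham et al. 1987, Sect. 1.7.3), the tail of $\zeta$ is regularly varying with index $-\alpha$. Now (14) shows that $\Lambda$ is of type (I). This also proves necessity in (a).

*Case $\xi=0$.* By (c) we may suppose that $\zeta$ is unbounded. Now $\Lambda$ is a norm. Let $N$ be its dual norm, and rescale $a$ so that $N(e_1)=1$. Then

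$$L_s(t)\to0\ \text{ if }N(t)<1,\qquad L_s(t)\to\infty\ \text{ if }N(t)>1.\tag{16}$$

Since $\zeta$ is unbounded, the first relation forces $a(s)\to\infty$.

For symmetric random variables write $A\preceq A'$ if for every $c>1$ there is $C\ge1$ such that $\pi_A\le C\pi_{cA'}$ on $[0,\infty)$. This relation is transitive and invariant under a common change of scale. Write $A\approx A'$ if it holds in both directions. For nonzero $t,t'$ we claim that

$$t^TD\preceq t'^TD\iff N(t)\le N(t').\tag{17}$$

If $N(t)>N(t')$, choose $c>1$ and rescale so that $N(t)>1>N(ct')$. Then (13) and (16) rule out the left side.

If $N(t)\le N(t')$ and $c>1$, rescale so that $N(t)<1<N(ct')$. By (16), $\pi_{t^TD}(r)\le\pi_{ct'^TD}(r)$ for $r=a(s)$ and all small $s$, and hence for all large $r$. On bounded intervals the first function is bounded and the second is bounded away from zero. This proves (17).

The relation is preserved by adding an independent symmetric integrable variable $W$. Indeed, the function $f(x)=\mathbb E(|x+W|-r)_+$ is even, convex and nonnegative. So

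$$f(x)=f(0)+\int_{[0,\infty)}(|x|-y)_+\,\mu(dy)$$

for a nonnegative measure $\mu$. If $\pi_A\le C\pi_{cA'}$, it follows that $\mathbb Ef(A)\le C\,\mathbb Ef(cA')$, that is, $\pi_{A+W}\le C\pi_{cA'+W}$. Applying this twice, we see that $A\preceq A'$ and $W\preceq W'$ imply $A+W\preceq A'+W'$ for independent summands.

For $x,y\ge0$ define $x\oplus y=N(xe_1+ye_2)$. Let $\zeta_1,\zeta_2,\dots$ be independent copies of $\zeta$. By (17), $x\zeta_1+y\zeta_2\approx(x\oplus y)\zeta$. Therefore

$$((x\oplus y)\oplus z)\,\zeta\approx x\zeta_1+y\zeta_2+z\zeta_3\approx(x\oplus(y\oplus z))\,\zeta,$$

and (17) shows that $\oplus$ is associative. It is also commutative, positively homogeneous and nondecreasing in each argument, and $0\oplus1=1$. Bohnenblust (1940) proved that an operation with these five properties is either $(x^q+y^q)^{1/q}$ for some $q>0$ or $\max(x,y)$. Since $N$ is a norm, $1\le q\le\infty$.

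Adding one coordinate at a time gives $t^TD\approx\|t\|_q\,\zeta$. By (17), $N=\|\cdot\|_q$, so $\Lambda$ is of type (II). □

## 3 Vanishing coefficients

In Corollary 1 some coefficients may tend to zero with the signal. We now show that they can be exactly zero for a fixed signal and a finite sample. It is known that a sharp minimum of a convex risk is eventually found exactly by its sample version (Shapiro and Homem-de-Mello 2000). Our point is that weak signals create such minima of $\Psi$, even when all relevant features are continuous.

Let $b=\delta\beta$. For a fixed $\theta^*\in B$ put

$$k(u)=\mathbb E\,(u^TD)_+\,\mathbb I(\theta^{*T}D=1).$$

**Theorem 3** *Suppose that $k(u)>0$ for every $u\ne0$ with $u^T\Sigma\beta\ge0$. Then there are $\delta_0,C>0$ such that the following hold for $0<\delta\le\delta_0$. The point $\theta^*$ is the unique minimizer of $\Psi$. Almost surely $\theta_n=\theta^*$ for all large $n$. For every $n\ge2$,*

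$$\mathbb P(\theta_n\ne\theta^*)\le C/(n\delta^2).$$

*If instead $k(u)=0$ for some $u$ with $u^T\Sigma\beta>0$, then $\theta^*$ does not minimize $\Psi$ for small $\delta>0$.*

The constants depend on $\beta$ and on the laws of $X$ and $\varepsilon$. In the next statement $X^{(j)}$ is the $j$-th feature and $d\ge2$.

**Corollary 3** *The assumption of Theorem 3 holds in each of the following cases.*

*(a) The feature $X^{(1)}$ takes the values $0$ and $1$, and $c_1=\operatorname{Cov}(X^{(1)},\beta^TX)\ne0$. Given either value, the other features have support $\mathbb R^{d-1}$. Here $\theta^*=\operatorname{sign}(c_1)e_1$.*

*(b) The features are independent, with ranges of lengths $R_i\in(0,\infty]$. The number $w_i=|\beta_i|\operatorname{Var}(X^{(i)})/R_i$ is largest at a unique index $j$, and $X^{(j)}$ has atoms at both ends of its range. Here $\theta^*=\operatorname{sign}(\beta_j)e_j/R_j$.*

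Case (a) allows $\beta_1=0$. The estimator then keeps only a feature that does not enter the model.

*Proof of Theorem 3* Almost surely $\theta^{*T}D_{ij}\le1$ for all $i,j$. By (3), the directional derivative of $\Psi_n$ at $\theta^*$ is

$$\Psi_n'(\theta^*;u)=-u^T\gamma_n+k_n(u),\tag{18}$$

where $k_n(u)=U_n\big[(u^Tx)_+\mathbb I(\theta^{*T}x=1)\big]\ge0$. The derivative of $\Psi$ is the expectation of (18). If the derivative is positive for all unit $u$, convexity makes $\theta^*$ the unique minimizer.

By assumption and compactness, $\max\{-u^T\Sigma\beta,\,k(u)\}\ge c$ on the unit sphere, for some $c>0$. Let $M=\mathbb E|D|+1$ and let $S$ be a finite $c/(16M)$-net of the sphere. Consider the inequalities

$$|\gamma_n-2\kappa\delta\Sigma\beta|\le\kappa\delta c,\qquad U_n[\,|x|\,]\le M,\qquad\max_{u\in S}|k_n(u)-\tfrac12k(u)|\le c/8 .\tag{19}$$

Under (19) both $k_n$ and $k/2$ are $M$-Lipschitz, so $|k_n-k/2|\le c/4$ on the whole sphere. If $u^T\Sigma\beta\le-c$, then (18) is at least $\kappa\delta c$. Otherwise $k(u)\ge c$, and (18) is at least $c/4-\kappa\delta(2|\Sigma\beta|+c)$. For small $\delta$ both bounds are positive.

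By (6) and (4), for small $\delta$ the expectations of the statistics in (19) satisfy those inequalities with margins $\kappa\delta c/2$, $1$ and $c/16$, respectively. The argument just given therefore applies to $\Psi$. The finitely many U-statistics in (19) have variances $O(1/n)$, uniformly in $\delta$. Chebyshev's inequality gives the probability bound, and the strong law for U-statistics gives the almost sure statement.

Finally, if $k(u)=0$ and $u^T\Sigma\beta>0$, then $\Psi'(\theta^*;u)=-2\kappa\delta\,u^T\Sigma\beta+o(\delta)<0$ for small $\delta$. □

*Proof of Corollary 3* In both cases the event $\theta^{*T}D=1$ has positive probability. We must show that $u^TD$ has a positive essential supremum on it whenever $u\ne0$ and $u^T\Sigma\beta\ge0$.

In (a) this supremum is infinite unless $u=u_1e_1$. In that case it equals $u_1\operatorname{sign}(c_1)>0$.

In (b) it equals $m=u_j\operatorname{sign}(\beta_j)R_j+\sum_{i\ne j}|u_i|R_i$, with the convention $0\cdot\infty=0$. If $u$ is a multiple of $e_j$, then $m>0$. Otherwise $w_jm>u^T\Sigma\beta\ge0$. □

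The signal need not be very small. Take two independent binary features, each equal to one with probability $\frac12$, and coefficients $b^{(1)}>b^{(2)}>0$. In the Cox model $G$ is the logistic distribution function. Put $J=2G-1$ and $b^\pm=b^{(1)}\pm b^{(2)}$. Direct summation gives

$$16\,\mathbb E\gamma_n=\big[J(b^+)+2J(b^{(2)})\big](1,1)+J(b^-)(1,-1)+2\big[J(b^{(1)})-J(b^{(2)})\big](1,0).$$

For $\theta^*=(1,0)$, the function $16\,\mathbb Ek_n$ is the support function of the set of combinations of these three vectors with coefficients in $[0,G(b^+)]$, $[0,G(b^-)]$ and $[0,2G(b^{(1)})]$. The three coefficients in the display are interior to these intervals as soon as $2J(b^{(2)})<1-G(b^+)$. In terms of the hazard ratios $r_i=\exp b^{(i)}$, this reads

$$2\,\frac{r_2-1}{r_2+1}<\frac1{1+r_1r_2}.$$

It holds whenever $1<r_2<r_1\le1.4$. For all such hazard ratios the expectation of (18) is positive on the unit sphere. Hence almost surely $\theta_n=(1,0)$ for large $n$, however close $r_2$ is to $r_1$.

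We end by comparing the two estimators on Han's own criterion. Let $X$ have a density and let $\beta\neq0$. By (4), Kendall's correlation between $\theta^TX$ and $Y$ is

$$\tau(\theta)=2\kappa\delta\,\mathbb E\big[\beta^TD\operatorname{sign}(\theta^TD)\big]+o(\delta),\tag{20}$$

uniformly in $\theta\ne0$. The density of $D$ is positive near the origin. So the expectation in (20), which is continuous on the unit sphere, is maximized only at $\beta/|\beta|$. By the argument leading to (8), the sample correlation differs from $\tau$ by $O_P(n^{-1/2})$ uniformly in $\theta$. Thus the MRC direction is consistent whenever $\delta_n\to0$ and $\sqrt n\,\delta_n\to\infty$.

The ψ-MRC rule, in contrast, can be worse than ordering at random. Let $A$ have density $2x$ on $(0,1)$, and let $W$ be $11A-9A^2$ plus an independent standard normal variable. Take $X=(A,W)$ and $\beta=(0,1)$. Then $B=[-1,1]\times\{0\}$ and $\operatorname{Cov}(A,W)=1/90>0$. By Theorem 1 and Corollary 1, $\theta_0\to(1,0)$ as $\delta\downarrow0$. However,

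$$\mathbb E\big[(W_1-W_2)\operatorname{sign}(A_1-A_2)\big]=4\operatorname{Cov}(A^2,W)=-1/15 .$$

So (20) gives $\tau(\theta_0)=-2\kappa\delta/15+o(\delta)$, which is negative for all small $\delta>0$.
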